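\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}

\title{The Memory Complexity of Conditional Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional risk minimization (CRM), a learner watches a dependent data stream and must choose a hypothesis that is good for the next observation. We determine how accurately this can be done with a given amount of memory. Suppose that discrepancies are bounded by a known metric with covering exponent $p\ge1$, and that the hypothesis class has VC dimension $d\ge2$. With $n$ observations and $S$ bits, the worst-case optimal excess conditional risk is
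\[
n^{-\frac1{p+2}}+S^{-\frac1p}+(nS)^{-\frac1{2p+4d/(d+1)}}+(nS^d)^{-\frac1{2p+2d}},
\]
up to factors polynomial in $\log n$ and the bit length of an observation. In particular, the accuracy of a learner that stores everything is attainable with about $n^{1-4/((d+1)(p+2))}$ bits and no fewer, already for linear classifiers. The upper bound needs no mixing assumption. It is attained by a version of the MACRO meta-algorithm whose subroutines take turns using a common memory.
\end{abstract}

\section{Introduction}

When observations are dependent, the best predictor for the next step changes with what has just been seen. Conditional risk minimization (CRM) asks for that predictor. Zimin and Lampert~\cite{ZL17} showed how to find it when one can recognize the past moments that resemble the present: minimize the empirical risk over those moments. Any observation may become relevant later, so this method keeps the whole stream.

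Their meta-algorithm MACRO~\cite{ZL18} was designed to remove this cost. It groups similar moments and gives each group a learning subroutine. The number of subroutines is a covering number of the conditional distributions, which they propose as a measure of the resources that CRM needs. For convex losses a subroutine can be very small. For the $0/1$-loss, however, their guarantees use subroutines that retain all of their observations or all of their past hypotheses. Thus the question that motivated MACRO remained open for classification: \emph{how much of the stream does CRM have to remember?}

This paper answers the question in three steps. First, we construct a subroutine whose memory use, averaged over time, is far below its peak. Copies started at random times can share one memory, under arbitrary dependence in the data. Second, we prove a matching lower bound for all learners, whether or not they are organized into subroutines. Together these give the trade-off in the abstract for every $n$ and $S$. Third, we show that linear classifiers already need the worst-case amount of memory to reach the full-storage accuracy. This amount is polynomially larger than the covering number and polynomially smaller than the stream.

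\paragraph{Related work.}
Learning with respect to conditional risks is studied in \cite{Pestov,SK,KM,ZL17}, without memory constraints. Running one online learner per cell of a metric space also appears in \cite{HM}.

The standard way to save memory for a VC class is to maintain an $\alpha$-approximation of the stream, of size about $\alpha^{-2d/(d+1)}$ \cite{MWW,BCEG}. Used inside MACRO, this reaches the full-storage accuracy while keeping a fraction $n^{-2/((d+1)(p+2))}$ of the data. The optimal fraction turns out to be the square of this.

Memory lower bounds for learning one hidden concept from an i.i.d.\ stream were developed in \cite{Raz,GRT,GKLR}. The recent papers \cite{LPN,Noisy} study the effect of label noise, and \cite{LPN} obtains the optimal quadratic dependence on the inverse bias. Dagan and Shamir~\cite{DS} show that testing candidates in batches is optimal for sufficiently weak uncorrelated signals. Other trade-offs are known for experts \cite{SWXZ,PR} and for high-dimensional models \cite{BBS}. Rao and Sinha~\cite{RS} use average memory to study parallel streams. In CRM the dimension is fixed, and the difficulty is that many interleaved problems compete for one memory.

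Our algorithm uses chaining, Haussler's packing lemma~\cite{Haussler} and the low-crossing orderings of Chazelle and Welzl~\cite{CW}. Our lower bound borrows the idea of truncating large likelihood ratios from \cite{Raz,GRT}. It also uses Maurey's sampling argument, in the form familiar from margin bounds~\cite{SFBL}.

\section{Conditional Risk Minimization with Bounded Memory}

At step $t$ a context $\bu_t\in\mathcal U$ is revealed, followed by an observation $\bz_t\in\mathcal Z$. Typically $\bu_t$ describes the last few observations. For a class $\cH$ and a loss $\ell:\cH\times\mathcal Z\to\{0,1\}$, the conditional risk is
\[
R_n(h)=\E\big[\ell(h,\bz_{n+1})\mid \bu_{1:n+1},\bz_{1:n}\big].
\]
Since memory is counted in bits, observations have finite precision: $|\mathcal Z|\le2^b$.

We say that $\cH$ has \emph{dimension $d$} if the functions $\ell(h,\cdot)$ realize $O(k^d)$ patterns on any $k$ points. This covers classes of VC dimension at most $d$, as well as affine halfspaces in $\mathbb R^d$. We identify hypotheses that have the same loss function, so a hypothesis can be stored in $O(b)$ bits. In particular, the sequential dimension is finite, as assumed in \cite{ZL18}.

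Throughout, the integer $d\ge2$ and the real number $p\ge1$ are fixed. The letter $C$ denotes constants that may change from line to line. They depend only on $d$, $p$ and the constants implicit in our assumptions.

\begin{definition}[\textbf{Learner with $S$ bits}]
A learner has a state $V_t\in\{0,1\}^S$, with $V_0$ fixed. The state $V_t$ is a function of $(V_{t-1},\bu_t,\bz_t)$, and the output $h_n\in\cH$ is a function of $(V_n,\bu_{n+1})$. These functions are arbitrary. They may depend on time and on a random seed that is independent of the process.
\end{definition}

\subsection{Discrepancies}

As in \cite{ZL17,ZL18}, two steps are compared by their discrepancy
\[
\operatorname{disc}(t,t')=\max_{h\in\cH}|R_{t-1}(h)-R_{t'-1}(h)|,
\]
and the learner knows an upper bound on it.

\begin{assumption}\label{ass}
The space $\mathcal U$ carries a known metric $M$ whose $\varepsilon$-covering number is $\Theta(\varepsilon^{-p})$ for $0<\varepsilon\le1$. Almost surely, $\operatorname{disc}(t,t')\le M(\bu_t,\bu_{t'})$ for all $t,t'$.
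\end{assumption}

\begin{definition}[\textbf{Optimal accuracy}]
$\mathcal E_\cH(n,S)$ is the infimum of all $\alpha>0$ for which some learner with $S$ bits satisfies
\begin{equation}\label{eq:goal}
\PP\Big[R_n(h_n)-\min_{h\in\cH}R_n(h)>\alpha\Big]\le\tfrac18
\end{equation}
for every process that obeys Assumption~\ref{ass} and has a stationary context sequence.
\end{definition}

Stationarity is used only to ensure that the final context is unlikely to be new. Theorem~\ref{thm:upper} below does not need it.

\section{The Optimal Trade-off between Memory and Risk}

This section states the results and explains the ideas. All proofs are in the supplementary material. Put
\[
\Psi(n,S)=n^{-\frac1{p+2}}+S^{-\frac1p}+(nS)^{-\frac1{2p+4d/(d+1)}}+(nS^d)^{-\frac1{2p+2d}}.
\]

\begin{theorem}\label{thm:main}
Let $n\ge2$, $S\ge1$ and $L=2+b+\log_2n$.
\begin{enumerate}
\item[(a)] Every class of dimension $d$ satisfies $\mathcal E_\cH(n,S)\le L^{C}\,\Psi(n,S)$.
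\item[(b)] There is a class of binary classifiers, with VC dimension at most $d$ and $b=O(\log n)$, that satisfies $\mathcal E_\cH(n,S)\ge L^{-C}\,\Psi(n,S)$ for all $S$.
\item[(c)] Affine halfspaces on the grid $\{1,\dots,Cn\}^d$ satisfy the lower bound in (b) with the last term of $\Psi$ omitted. For $p\ge2$ they satisfy it as stated.
\end{enumerate}
The lower bounds hold even if the learner may output classifiers outside $\cH$.
\end{theorem}

The first term of $\Psi$ is the accuracy with unlimited memory. The second is the cost of keeping one hypothesis per cell of a cover, which is the cost identified in \cite{ZL18}. The other two are the cost of finding these hypotheses.

\begin{corollary}\label{cor}
Up to factors $L^C$ in accuracy and memory,
\[
S=n^{\,1-\frac{4}{(d+1)(p+2)}}
\]
bits suffice to reach accuracy $n^{-1/(p+2)}$ for every class of dimension $d$. They are necessary for halfspaces in $\mathbb R^d$.
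\end{corollary}

\subsection{A Meta-Algorithm with Shared Memory}

We say that a process has \emph{$N$ regimes of diameter $\varepsilon$} if a known function of $\bu_t$ gives a label $j_t\in[N]$ such that $j_t=j_{t'}$ implies $\operatorname{disc}(t,t')\le\varepsilon$. Under Assumption~\ref{ass}, an $\varepsilon/2$-cover of $\mathcal U$ provides such labels.

Like MACRO, our learner runs one subroutine per regime. It passes $\bz_t$ to subroutine $j_t$ and takes $h_n$ from subroutine $j_{n+1}$. The subroutines use independent random choices and draw their memory from a common pool.

\paragraph{Exceptional sets.}
Let $E_{n,m}$ be the event that regime $j_{n+1}$ was visited at least $m$ times in the first $n$ steps. Along any realization, $E_{n,m}$ fails for at most $Nm$ values of $n\ge0$.

\paragraph{Subroutines.}
Given $N$, $m$, an accuracy $\alpha$ and a confidence $\delta$, let $L=2+b+\log_2\frac{Nm}{\alpha\delta}$ and
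\[
\rho=\frac{\alpha^2}{CL^4},\qquad
Q=\min\Big\{\frac1\alpha,\ \max\big\{(m/N)^{1/d},\ \alpha^{-2/(d+1)}\big\}\Big\}.
\]
Let $q$ be the power of two in $(Q/4,Q/2]$, and put $K=q^d$ and $s=\lceil1/(q\rho)\rceil$. Figure~\ref{fig} describes the subroutine.

\begin{figure}[ht]
\hrule\smallskip
Time is counted in visits to the subroutine's own regime.
\begin{enumerate}
\item \textbf{Wait.} Draw $\tau$ uniformly from $\{0,\dots,\lfloor m/4\rfloor\}$ and skip $\tau$ observations.
\item \textbf{Store} the next $s$ observations. Cover $\cH$ by at most $K$ balls of radius $C/q$, where distance is the fraction of stored points on which two losses differ (Fact~\ref{f:pack}). Choose an empirical risk minimizer in each ball. Pad with repetitions to get $K$ \emph{candidates}.
\item \textbf{Arrange.} Order the candidates so that, for every $z$, the loss changes at most $Cq^{d-1}$ times along the order (Fact~\ref{f:order}). Cut the order into $q$ equal pieces, and make each piece the leaves of a complete binary tree. For a node $v$, let $h_v$ be its leftmost leaf and put $f_v=\ell(h_v,\cdot)-\ell(h_{\mathrm{parent}(v)},\cdot)$. For a root, omit the second term.
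\item \textbf{Launch.} Reset the clock to $0$. For each tree, draw an independent uniform mask $\mu\in\{0,\dots,q^{d-1}-1\}$. Launch its leaf number $i\in\{0,\dots,q^{d-1}-1\}$ at time $q\cdot(i\oplus\mu)$, where $\oplus$ is bitwise XOR. Launch an inner node with its earliest leaf. At time $K$, delete the stored sample and the masks.
\item \textbf{Count.} A launched node keeps the sums $X$ of $f_v$ and $Y$ of $|f_v|$ over the $a$ observations since its launch. It stops as soon as $1+Y\le\rho a^2$. Its estimate is then $X/a$, rounded to a multiple of $\rho$.
\item \textbf{Output} the candidate whose root-to-leaf path has the smallest sum of estimates.
\end{enumerate}
\hrule
\caption{The subroutine for one regime.}\label{fig}
\end{figure}

Hypotheses at distance $1/q$ can be compared on about $1/(q\alpha^2)$ points, so the stored sample settles the choice within each ball. The winners are then compared on fresh data. Dependence may shift the variance among these comparisons over time. The ordering limits the total variance that any single observation can create, and the stopping rule gives each comparison the time that it needs.

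\begin{theorem}\label{thm:upper}
Let $\cH$ have dimension $d$, and let $0<\alpha\le2^{-d-1}$, $0<\delta<1$ and $m\ge L^C\alpha^{-2}$. The learner above can be run with
\begin{equation}\label{eq:upper}
L^C\Big(N+\frac1\alpha+\frac Nm\,\alpha^{-\frac{4d}{d+1}}+\Big(\frac Nm\Big)^{1/d}\alpha^{-2}\Big)
\end{equation}
bits so that, for every process with $N$ regimes of diameter $\varepsilon$ and every $n$,
\[
\PP\Big[R_n(h_n)-\min_{h\in\cH}R_n(h)>\alpha+C\varepsilon\log\tfrac1\alpha\Big]\le\delta+\PP[E_{n,m}^c].
\]
\end{theorem}

\paragraph{Computational considerations.}
Up to logarithms, a subroutine uses memory $s$ at its peak but only $1+s(s+K)/m$ on average. Because of the random waiting times, the learner pays for $N$ averages and a logarithmic number of peaks. As usual for memory bounds, we charge only for what is kept between observations. The candidates are recomputed from the stored sample when needed, and we make no claim about running time.

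\subsection{Lower Bounds}

Here $z=(x,y)$, labels and classifiers take values in $\{\pm1\}$, and $\ell$ is the classification error.

\begin{definition}[\textbf{Signal family}]
A signal family of order $q$ for $\cH$ consists of a distribution of $x$ and $K=q^d$ mean-zero functions $\phi_i(x)\in[-1,1]$ such that, for a constant $C_0\ge1$:
\begin{enumerate}
\item[(i)] $\E(\sum_iv_i\phi_i)^2\le C_0\|v\|_2^2/q$ for all $v\in\mathbb R^K$;
\item[(ii)] $\E|\phi_i|\le C_0/q$ for all $i$, and $\sum_i|\phi_i(x)|\le C_0K/q$ for all $x$;
\item[(iii)] for each $i$, some $h\in\cH$ has $\E[h\phi_i]\ge1/(C_0q)$.
\end{enumerate}
The family is \emph{one-sided} if also $\phi_i\ge-1/q$ for all $i$.
\end{definition}

Put $\phi_0=0$ and $\eta=4C_0q\alpha$. Each $\vartheta\in\{0,\dots,K\}^N$ defines a \emph{planted process} of i.i.d.\ triples $(j_t,x_t,y_t)$. The context $j_t$ is uniform on $[N]$, the point $x_t$ is independent of it, and
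\[
\E[y_t\mid j_t,x_t]=\eta\,\phi_{\vartheta_{j_t}}(x_t).
\]
If $j_{t+1}$ is regarded as part of the $t$-th observation, this is a stationary Markov chain.

\begin{theorem}\label{thm:lower}
Let $\cH$ have a signal family of order $q\ge q_0:=400C_0^3$, and let $\eta\le1/2$. Put $m=n/N$ and $L=2+\log_2(nNK)$. Suppose that a learner with $S\ge1$ bits, which may output any classifier, satisfies \eqref{eq:goal} for all planted processes. Then $S\ge N/2$ and $m\ge1/(Cq\alpha^2)$. If $q\alpha\le L^{-C}$, then also
\begin{equation}\label{eq:lower}
S\ge L^{-C}\min\Big\{\frac{Nq^{d-1}}{m\alpha^2},\ \frac{N}{mq^2\alpha^4}\Big\}.
\end{equation}
For a one-sided family, \eqref{eq:lower} also holds with the second entry replaced by $1/(q\alpha^2)$.
\end{theorem}

The first entry is the cost of testing all $NK$ signals with counters. The second is the cost of storing $1/(q\alpha^2)$ points from each regime when the regimes take turns. The theorem says that no strategy does much better than the better of the two.

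Sharing is essential. With $N=1$, $m\approx\alpha^{-2}$ and $q\approx\alpha^{-2/d}$, the one-sided bound shows that an isolated subroutine needs about $\alpha^{-2+2/d}$ bits at its peak. Reserving that much for each of $\alpha^{-p}$ regimes costs $n^{1-2/(d(p+2))}$ bits, which is polynomially more than in Corollary~\ref{cor}.

\section{Examples}

Two classes yield the lower bounds of Theorem~\ref{thm:main}. The second is the class of linear classifiers, which is used in the airline experiments of \cite{ZL18}.

\begin{lemma}\label{lem:fam}
The following hold with $C_0$ depending only on $d$.
\begin{enumerate}
\item[(a)] For a prime $q$, consider the classifiers on $\mathbb F_q^d$ that equal $+1$ exactly on an affine hyperplane. This class has VC dimension at most $d$ and a one-sided signal family of order $q$.
\item[(b)] For integers $q\ge2$ and $G\ge Cq$, affine halfspaces on $\{1,\dots,G\}^d$ have a signal family of order $q$.
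\end{enumerate}
\end{lemma}

For instance, take halfplanes and one real-valued context, so that $d=2$ and $p=1$. The full-storage accuracy is $n^{-1/3}$, and the corresponding cover has $n^{1/3}$ cells. Keeping an $\alpha$-approximation in each cell uses about $n^{7/9}$ bits. The optimum is $n^{5/9}$.

\section{Conclusion}

We determined the accuracy of CRM as a function of stream length and memory, up to logarithmic factors. The architecture of MACRO is optimal for this purpose once its subroutines share their memory. The covering number accounts for only part of the cost: to lose nothing statistically, a learner must keep a power of $n$ whose exponent tends to one as $d$ grows. We have not optimized the logarithmic factors or the dependence of the constants on $d$ and $p$.

\newpage
\section*{Supplementary material}

We use two known facts about a class of dimension $d\ge2$ \cite{Haussler,CW}; see also \cite[Chapter~5]{Mat}.

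\begin{fact}\label{f:pack}
For any finite sample and $0<r\le1$, the class is covered by at most $Cr^{-d}$ balls of radius $r$ in the normalized Hamming distance between loss vectors.
\end{fact}

\begin{fact}\label{f:order}
Any $K$ hypotheses can be ordered so that, for every $z$, their losses at $z$ change value at most $CK^{1-1/d}$ times along the order.
\end{fact}

We also use two tail bounds. A sum $X$ of independent variables in $[0,B]$ satisfies
\begin{equation}\label{eq:chernoff}
\PP[X>2\E X+Bx]\le e^{-x}.
\end{equation}
By Freedman's inequality~\cite{Freedman}, a martingale started at $0$, with increments bounded by $B$ and total conditional variance at most $V$, exceeds $C(\sqrt{Vx}+Bx)$ in absolute value with probability at most $2e^{-x}$.

\paragraph{The upper bound.}
The choice of parameters gives $q\ge2$, $q^2\rho\le1$ and $q\le s$. It also gives $Q^d\le m$, so $K\le m/4$. A counter stops by age $\lceil2/\rho\rceil$, because $Y\le a$. By the assumption on $m$, both this age and $s$ are at most $m/4$. Hence a subroutine finishes within $m$ visits. Its trees have height $(d-1)\log_2q\le C\log(1/\alpha)$.

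Fix a regime, and let $R$ be the conditional risk function at its first visit. Write $z_1,\dots,z_m$ for the observations at its first $m$ visits. If there are fewer than $m$ visits by time $n$, complete the sequence by independent draws from the conditional law at the first visit. (If there is no visit, use any fixed law.)

The label $j_t$ is known before $\bz_t$, so the step preceding the $i$-th visit is a stopping time. Let $\E_{i-1}$ denote conditioning on the history just before $z_i$ is drawn. Then
\begin{equation}\label{eq:bias}
|\E_{i-1}\ell(h,z_i)-R(h)|\le\varepsilon\qquad\text{for all }h\text{ and }i.
\end{equation}

\begin{lemma}\label{lem:dev}
With probability at least $1-\delta/(3N)$, the following holds for all intervals $I\subseteq[m]$ and all $f$ of the form $\ell(h,\cdot)$ or $\ell(h,\cdot)-\ell(h',\cdot)$:
\[
\Big|\sum_{i\in I}\big(f(z_i)-\E_{i-1}f(z_i)\big)\Big|\le CL\sqrt{1+\sum_{i\in I}|f(z_i)|}.
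\]
\end{lemma}

\begin{proof}
It suffices to treat the positive and negative parts of $f$, which are $\{0,1\}$-valued. Let $B$ be the sum of one such part over $I$, and let $\bar B$ be the sum of its conditional means. For $|\lambda|\le1$, the inequality $e^\lambda-1\le\lambda+\lambda^2$ gives
\[
\E\exp\big(\lambda(B-\bar B)-\lambda^2\bar B\big)\le1 .
\]
Take a union bound over the $2^{O(b)}$ functions, the intervals, both signs, and the powers of two $\lambda\in[1/(4m),1]$. This gives $|B-\bar B|\le\lambda\bar B+CL/\lambda$ for all of them. Taking $\lambda=1/2$ shows $\bar B\le2B+CL$. Now take $\lambda$ within a factor two of $(1+B)^{-1/2}$.
\end{proof}

We next specify the bookkeeping. A \emph{word} is $O(L)$ bits. A node is \emph{open} from its launch until its counter has stopped and all its children have closed. An open node keeps $O(1)$ words: its identifier, the hypotheses defining $f_v$, its counter, and the best pair (value, candidate) reported by a child.

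On closing, a node adds its estimate to that value and reports the pair to its parent. A leaf reports its own estimate and itself, and roots report to a single register. This computes the output of Figure~\ref{fig}.

If a node is open, then either a counter is running in its subtree, or one of its leaves has not been launched. The leaves below any node are launched consecutively. So each tree has at most one open node of the second kind at each height, and none after time $K$. Therefore
\begin{equation}\label{eq:open}
\#\{\text{open nodes}\}\le CL\big(\#\{\text{running counters}\}+q\big),
\end{equation}
and the term $q$ can be dropped after time $K$. We let a subroutine give up, and release its memory, if it would exceed $CL^3s$ words.

\begin{lemma}\label{lem:profile}
Fix the data and $\tau$. The subroutine gives up with probability at most $\delta/(3N)$. At time $t$ on the clock of step 4, it always uses at most $e(t)+O(1)$ words, where
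\[
e(t)=\begin{cases}CL^3s,&-s\le t\le2K,\\ CL^2sK/t,&2K<t\le m,\\ 0,&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
For each height and each $z$, the sum of $|f_v(z)|$ over the nodes of that height is at most $\kappa:=Cq^{d-1}$. Indeed, there are only $q$ roots, and a left child has $f_v=0$. A right child contributes only if the loss at $z$ changes among the leaves of its parent.

We claim that, for any $a\ge1$ consecutive observations and any height,
\begin{equation}\label{eq:slow}
\#\Big\{v:\ 1+\sum_i|f_v(z_i)|>\rho a^2/4\Big\}\le\frac{8\kappa}{\rho a}\le\frac{CsK}{a}.
\end{equation}
If $\rho a^2\ge4$, each such node has an integer sum of at least $1$, and hence a sum above $\rho a^2/8$. The sums total at most $\kappa a$, which gives the claim. If $\rho a^2<4$, the number of all nodes of that height is at most $K\le\kappa q\le\kappa/\sqrt\rho\le2\kappa/(\rho a)$.

Fix a time $t$ and a height $k$, and put $\Delta=q2^k$. Each tree launches one node of height $k$ at each of the times $0,\Delta,\dots,K-\Delta$. Each node's launch time is uniform on this set. At most $q$ of the launched nodes have age below $\Delta$.

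Consider a launch time $t-a$ with $a\ge\Delta$. By \eqref{eq:slow}, at most $CsK/a$ nodes would still be running at $t$ if launched then. This set of nodes does not depend on the masks. So the expected number of running counters of height $k$ is at most
\[
q+\sum_{i=1}^{K}\frac\Delta K\cdot\frac{CsK}{i\Delta}\le CLs .
\]
Summed over the heights, the mean is at most $CL^2s$. The trees contribute independently, and one tree has at most $CL(1+\lceil2/\rho\rceil/q)\le CLs$ running counters. By \eqref{eq:chernoff} and a union bound over $t$, with probability at least $1-\delta/(3N)$ there are never more than $CL^2s$ running counters. With \eqref{eq:open} and $q\le s$, this proves the first assertion.

The first line of $e(t)$ is the imposed limit. For $t>2K$, the sample and masks have been deleted, and every running counter has age above $t/2$. It therefore belongs to the set in \eqref{eq:slow} for the observations at times $1,\dots,t$. Summing over the heights and applying \eqref{eq:open} gives the second line.
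\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Memory.} Fix the data. At a given step, the memory of a subroutine is at most $O(1)$ plus $e$ evaluated at a fixed number minus its waiting time $\tau$. These bounds are independent across regimes. Each is at most $CL^3s$, and each has mean at most
\[
\frac4m\sum_te(t)\le\frac{CL^3s(s+K)}m .
\]
The memory changes at no more than $Nm$ steps. By \eqref{eq:chernoff} and a union bound, with probability at least $1-\delta/3$ the total always stays below
\[
CL^4\big(N+s+Ns(s+K)/m\big)
\]
words. The learner gives up if this budget would be exceeded.

We have $s\le L^C/(Q\alpha^2)$ and $K\le Q^d$. By the definition of $Q$,
\[
\frac1{Q\alpha^2}\le\frac1\alpha+\Big(\frac Nm\Big)^{1/d}\alpha^{-2},\qquad
\frac N{mQ^2\alpha^4}\le\frac Nm\alpha^{-\frac{4d}{d+1}},\qquad
\frac{NQ^{d-1}}{m\alpha^2}\le\Big(\frac Nm\Big)^{1/d}\alpha^{-2}+\frac Nm\alpha^{-\frac{4d}{d+1}}.
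\]
This proves \eqref{eq:upper}.

\emph{Risk.} With probability at least $1-\delta$, nothing gives up and Lemma~\ref{lem:dev} holds in every regime. Assume this and $E_{n,m}$, and consider regime $j_{n+1}$.

Let $h^*$ minimize $R$, and let $h$ be the candidate of a ball containing $h^*$. On the stored sample, $h$ has no larger loss than $h^*$, and their losses differ at no more than $Cs/q$ points. By Lemma~\ref{lem:dev}, \eqref{eq:bias} and $s\ge q$,
\[
R(h)-R(h^*)\le2\varepsilon+\frac{CL\sqrt{1+Cs/q}}{s}\le2\varepsilon+CL\sqrt\rho .
\]
When the counter of $v$ stops, $\sqrt{1+Y}/a\le\sqrt\rho$. So its estimate is within $2\varepsilon+CL\sqrt\rho$ of $R(h_v)-R(h_{\mathrm{parent}(v)})$, or of $R(h_v)$ for a root. Lemma~\ref{lem:dev} is uniform over functions and intervals, so their dependence on the data causes no difficulty.

Along a root-to-leaf path, these quantities telescope to the risk of the leaf. The output therefore has excess $R$-risk at most $C(\varepsilon+L\sqrt\rho)\log(1/\alpha)$. For a large enough constant in the definition of $\rho$, this is at most $\alpha+C\varepsilon\log(1/\alpha)$. Replacing $R$ by $R_n$ costs at most $2\varepsilon$.
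\end{proof}

\paragraph{The lower bound.}
We use the notation of Theorem~\ref{thm:lower}. Fix $\vartheta$, let $\PP_0$ be the law of its planted process, and let
\[
\Theta=\{j:\vartheta_j=0\}\times[K].
\]
For $\theta=(j,i)\in\Theta$, let $\PP_\theta$ be the law obtained by changing $\vartheta_j$ to $i$. Define $\Phi_t\in\mathbb R^\Theta$ by $\Phi_t(j,i)=\mathbf 1[j_t=j]\,\phi_i(x_t)$. The likelihood ratio of one triple is $1+\eta y_t\Phi_t(\theta)$.

In the next two lemmas, $\E$ refers to $\PP_0$, $\E_{t-1}$ conditions on the first $t-1$ triples, and products of vectors are coordinatewise. Whenever $\Phi_t\ne0$, the label $y_t$ is a fair sign given the past and $(j_t,x_t)$. Property (i) gives
\begin{equation}\label{eq:bessel}
\E\langle v,\Phi_t\rangle^2\le\frac{C_0\|v\|_2^2}{Nq}.
\end{equation}
Let $G=\sqrt{Sm/N}$. For a one-sided family we may instead take $G=S$. Put
\[
\Gamma=\eta^2\Big(1+\frac{Sm}{NKq}+\frac Gq\Big).
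\]

The first lemma limits the evidence that a short message can extract from one interval of the stream.

\begin{lemma}\label{lem:interval}
Let $w_{t-1}\in[0,2]^\Theta$ be determined by the first $t-1$ triples. For an interval $I\subseteq[n]$, put $W_I=\eta\sum_{t\in I}y_tw_{t-1}\Phi_t$. Every random vector $a\in[0,3]^\Theta$ with at most $2^{SL}$ possible values satisfies
\[
\E\langle a,W_I\rangle\le CL^3\sqrt\Gamma\,\Big(\E\|a\|_1+\frac{NK|I|}n\Big).
\]
\end{lemma}

\begin{proof}
Put $A=NK|I|/n=K|I|/m$. Let $\Pi$ be the deterministic set of possible values of $a/(\|a\|_1+A)$. Each $\pi\in\Pi$ is nonnegative, with $\|\pi\|_1\le1$ and $\|\pi\|_2^2\le\|\pi\|_\infty\le3/A$. We show that, with probability at least $1-3/n$,
\begin{equation}\label{eq:target}
\max_{\pi\in\Pi}\langle\pi,W_I\rangle\le CL^3\sqrt\Gamma .
\end{equation}
This suffices. Indeed, $\langle a,W_I\rangle\le6\eta NK|I|$ always holds, so the remaining event contributes at most $18\eta A\le18\sqrt\Gamma A$.

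\emph{Step 1: a bound for short intervals.} Apply Freedman's inequality to each coordinate of $W_I$, using \eqref{eq:bessel}. With probability at least $1-1/n$, all $\pi\in\Pi$ satisfy
\begin{equation}\label{eq:short}
\langle\pi,W_I\rangle\le\|W_I\|_\infty\le C\eta L\Big(1+\sqrt{|I|/(Nq)}\Big).
\end{equation}

\emph{Step 2: few increments are large.} For $\pi\in\Pi$, put
\[
\xi_t=\langle\pi,w_{t-1}\Phi_t\rangle,\qquad \psi_t=\max\{|\xi_t|,\ |\langle\pi,\Phi_t\rangle|\}\le2 .
\]
By \eqref{eq:bessel},
\begin{equation}\label{eq:sigma}
\sum_{t\in I}\E_{t-1}\psi_t^2\le\sigma^2:=\frac{15C_0m}{NKq}.
\end{equation}
Moreover, for every possible value of the $t$-th triple,
\begin{equation}\label{eq:nu}
\langle\pi,|\Phi_t|\rangle\le\psi_t+\nu .
\end{equation}
When $G=\sqrt{Sm/N}$, we take $\nu=3C_0m/(q|I|)$, and \eqref{eq:nu} follows from property (ii) and $\|\pi\|_\infty\le3/A$. When $G=S$, we take $\nu=2/q$, and it follows from $|\phi_i|\le\phi_i+2/q$.

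Let $u\in[1/(2n),2]$ be a power of two, and put $r=\lceil CL(u+\nu)/u^2\rceil$. Let $\hat\pi$ be the average of $r$ independent vectors, each equal to the basis vector of $\theta$ with probability $\pi(\theta)$ and to zero otherwise. Define $\hat\psi_t$ from $\hat\pi$ as $\psi_t$ is defined from $\pi$.

Fix the data and suppose $\psi_t<2u$. For a single sampled vector, each of the two inner products is bounded by $2$. By \eqref{eq:nu}, its second moment is at most $4(2u+\nu)$. Freedman's inequality and the choice of $r$ give
\begin{equation}\label{eq:maurey}
\PP_{\hat\pi}\big[|\hat\psi_t-\psi_t|>u/4\big]\le\frac1{2n}.
\end{equation}

Now fix instead one of the at most $(NK+1)^r$ possible values of $\hat\pi$, and put $T_t=\mathbf 1[\hat\psi_t\ge u/2]$. Since $\E_{t-1}e^{T_t}\le\exp(2\E_{t-1}T_t)$, we have $\E\exp\sum_{t\in I}(T_t-2\E_{t-1}T_t)\le1$. Hence, with probability at least $1-1/n$, for all $u$ and all possible $\hat\pi$,
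\[
\sum_{t\in I}T_t\le2\sum_{t\in I}\E_{t-1}T_t+CrL .
\]

On this event, average the inequality over $\hat\pi$ sampled from any given $\pi\in\Pi$. Let $n_u=\#\{t\in I:u\le\psi_t<2u\}$. By \eqref{eq:maurey}, the left side averages to at least $n_u/2$. Also by \eqref{eq:maurey}, $\E_{t-1}T_t$ averages to at most $\PP_{t-1}[\psi_t\ge u/4]+1/(2n)$. Markov's inequality and \eqref{eq:sigma} now give
\[
n_u\le C\Big(\frac{\sigma^2}{u^2}+rL\Big)\le CL^2\Big(\frac1u+\frac{\nu+\sigma^2}{u^2}\Big).
\]
There are $O(L)$ values of $u$, and the terms with $\psi_t<1/n$ sum to at most $1$. So for all $\pi\in\Pi$ and $\lambda>0$,
\begin{equation}\label{eq:huber}
\sum_{t\in I}\min\{\lambda\psi_t^2,\psi_t\}\le1+\sum_un_u\min\{4\lambda u^2,2u\}\le CL^3\big(1+\lambda(\nu+\sigma^2)\big).
\end{equation}

\emph{Step 3: the signs.} For fixed $\pi$ and $\lambda$, the fairness of the labels gives
\[
\E\exp\sum_{t\in I}\big(\lambda y_t\xi_t-\log\cosh(\lambda\xi_t)\big)=1 .
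\]
Take $\lambda=\sqrt{S/(\nu+\sigma^2)}$ and recall that $\log\cosh x\le\min\{x^2,|x|\}$. By a union bound, with probability at least $1-1/n$, all $\pi\in\Pi$ satisfy
\[
\sum_{t\in I}y_t\xi_t\le\frac{CSL}\lambda+\sum_{t\in I}\min\{\lambda\psi_t^2,\psi_t\}.
\]
Together with \eqref{eq:huber}, this gives
\begin{equation}\label{eq:long}
\langle\pi,W_I\rangle\le C\eta L^3\Big(1+\sqrt{S\sigma^2}+\sqrt{S\nu}\Big).
\end{equation}

Finally, $\min\{|I|/(Nq),\,S\nu\}\le CG/q$. For the first choice of $\nu$, bound the minimum by the geometric mean. For the second choice it is immediate. Thus the smaller of the bounds \eqref{eq:short} and \eqref{eq:long} gives \eqref{eq:target}.
\end{proof}

The second lemma shows that this evidence cannot accumulate over the stream.

\begin{lemma}\label{lem:stream}
For a deterministic learner with $S$ bits and any events $F_\theta$ determined by $V_n$,
\[
\sum_{\theta\in\Theta}\PP_\theta[F_\theta]\le2\sum_{\theta\in\Theta}\PP_0[F_\theta]+CL^4\sqrt\Gamma\,NK .
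\]
\end{lemma}

\begin{proof}
\emph{Step 1: checkpoints.} For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Let $D(t)$ be the set of positive numbers among $t,t^-,t^{--},\dots$. Put
\[
I_k=(k^-,k],\qquad J_k=\{t\le n:k\in D(t)\}=[k,k+|I_k|)\cap[n].
\]
The intervals $I_k$ with $k\in D(t)$ partition $(0,t]$, and $|D(t)|\le L$. Intervals $I_k$ of equal length are disjoint, so $\sum_{k\le n}|I_k|\le nL$.

Enlarge the state to $\bar V_t=(V_k)_{k\in D(t)}$, which takes at most $2^{SL}$ values. Since $D(t)\setminus\{t\}\subseteq D(t-1)$, the state $\bar V_t$ is a function of $\bar V_{t-1}$ and the $t$-th triple. We use two properties.
\begin{enumerate}
\item[(A)] Given $\bar V_k$, the first $k$ triples are independent of all later states.
\item[(B)] For $t\in J_k$, the state $\bar V_k$ is a function of $\bar V_t$.
\end{enumerate}

\emph{Step 2: clipped likelihood ratios.} Starting from the all-ones vector $w_0$, define coordinatewise
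\[
\tilde w_t=\E\big[w_{t-1}(1+\eta y_t\Phi_t)\mid\bar V_t\big],\qquad w_t=\min\{\tilde w_t,2\},\qquad o_t=\tilde w_t-w_t .
\]
Then $0\le\tilde w_t\le3$, because $\eta\le1/2$. For every nonnegative function $g$ of $\bar V_t$,
\[
\E[w_t(\theta)g]\le\E\big[w_{t-1}(\theta)(1+\eta y_t\Phi_t(\theta))g\big]\le\E_{\PP_\theta}g .
\]
The last inequality follows by induction on $t$, after integrating out the $t$-th triple.

Put $\beta_\theta=\sum_t\E o_t(\theta)$. Since $\E\tilde w_t=\E w_{t-1}$, we have $\E w_n(\theta)=1-\beta_\theta$. Taking $g$ to be the indicator of $F_\theta^c$ gives
\[
\PP_\theta[F_\theta]\le2\PP_0[F_\theta]+\beta_\theta .
\]
It remains to bound $\beta=\sum_\theta\beta_\theta$. Note that $\beta\le NK$.

\emph{Step 3: the clipped mass.} Define $W_I$ from these weights as in Lemma~\ref{lem:interval}. By (A), every function $X$ of the first $t-1$ triples satisfies $\E[\E[X\mid\bar V_{t-1}]\mid\bar V_t]=\E[X\mid\bar V_t]$. Using $w_{t-1}\le\tilde w_{t-1}$, induction therefore gives
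\[
\tilde w_t\le1+\E[W_{(0,t]}\mid\bar V_t].
\]
Wherever $o_t(\theta)>0$, the $\theta$-coordinate of this conditional expectation exceeds $1$. Hence
\[
\beta\le\sum_{t\le n}\E\langle o_t,W_{(0,t]}\rangle
=\sum_{k\le n}\E\Big\langle\sum_{t\in J_k}o_t,\ W_{I_k}\Big\rangle
=\sum_{k\le n}\E\langle a_k,W_{I_k}\rangle,
\]
where $a_k=\E[\sum_{t\in J_k}o_t\mid\bar V_k]$ and the last equality uses (A).

For $t\in J_k$ with $t>k$, property (B) gives $\E[\tilde w_t\mid\bar V_k]=\E[w_{t-1}\mid\bar V_k]$. So the sum defining $a_k$ telescopes:
\[
0\le a_k=\tilde w_k-\E[w_{\max J_k}\mid\bar V_k]\le3 .
\]
Thus Lemma~\ref{lem:interval} applies to $a_k$. Each $t$ lies in at most $L$ of the sets $J_k$, so $\sum_k\E\|a_k\|_1\le L\beta$. We conclude that
\[
\beta\le CL^3\sqrt\Gamma\,(L\beta+LNK)\le CL^4\sqrt\Gamma\,NK .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the $\vartheta_j$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $[K]$. Fix the learner's seed so that its failure probability, averaged over $\vartheta$, is at most $1/8$.

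Let $f_{v,j}$ be the output for final state $v$ and next regime $j$, and put
\[
\Lambda(v,j)=\{i\in[K]:\E[f_{v,j}\phi_i]\ge1/(2C_0q)\}.
\]
By duality, property (i) gives $\sum_i(\E[f\phi_i])^2\le C_0/q$ for every classifier $f$. So $|\Lambda(v,j)|\le4C_0^3q\le K/100$.

In a regime with $\vartheta_j=i\ne0$, the risk of $f$ is $\frac12-\frac\eta2\E[f\phi_i]$. By (iii) and $\eta=4C_0q\alpha$, excess risk at most $\alpha$ forces $i\in\Lambda(V_n,j)$. The next regime is uniform and independent of everything else, so
\begin{equation}\label{eq:success}
\Sigma:=\frac1N\sum_j\PP[\vartheta_j\in\Lambda(V_n,j)]\ge\frac12-\frac18=\frac38 .
\end{equation}

\emph{The bound $S\ge N/2$.} For fixed $v$, the count $X_v=\sum_j\mathbf 1[\vartheta_j\in\Lambda(v,j)]$ is a sum of independent indicators, each with mean at most $1/200$. Therefore
\[
\tfrac38N\le\E\max_vX_v\le\ln\sum_v\E e^{X_v}\le S\ln2+\tfrac{N}{100},
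\]
which gives $S\ge N/2$.

\emph{Comparison with an empty regime.} Each nonzero value of $\vartheta_j$ is $K$ times less likely than the value $0$. Hence
\begin{equation}\label{eq:hybrid}
\Sigma=\E_\vartheta\,\frac1{NK}\sum_{\theta=(j,i)\in\Theta}\PP_\theta[i\in\Lambda(V_n,j)],
\end{equation}
where $\Theta$ and $\PP_\theta$ are defined from $\vartheta$ as above. With $\PP_0$ in place of $\PP_\theta$, the right side is at most $1/100$.

\emph{The bound on $m$.} By \eqref{eq:bessel}, the $\chi^2$-divergence of $\PP_\theta$ from $\PP_0$ on $n$ triples is at most $\exp(C_0\eta^2m/q)-1$. Total variation distance is at most the square root of this divergence. So \eqref{eq:success} and \eqref{eq:hybrid} force $\eta^2m/q\ge1/C$, that is, $m\ge1/(Cq\alpha^2)$.

\emph{The bound \eqref{eq:lower}.} Lemma~\ref{lem:stream} and \eqref{eq:hybrid} give $\frac38\le\frac2{100}+CL^4\sqrt\Gamma$. Thus $\Gamma\ge1/(CL^8)$. If $q\alpha\le L^{-C}$ with $C$ large enough, the term $\eta^2$ of $\Gamma$ is less than a third of this bound. One of the other two terms must then be large, so
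\[
\frac{\alpha^2Sm}{Nq^{d-1}}\ge\frac1{CL^8}\qquad\text{or}\qquad q\alpha^2G\ge\frac1{CL^8}.
\]
Substituting $G=\sqrt{Sm/N}$ gives \eqref{eq:lower}. Substituting $G=S$ gives the one-sided version.
\end{proof}

\paragraph{The examples.}

\begin{proof}[Proof of Lemma~\ref{lem:fam}]
Write $x=(x',x_d)$, where $x'$ consists of the first $d-1$ coordinates.

(a) A shattered set lies in a hyperplane. Among any $d+1$ points of a hyperplane, one lies in the affine span of the others. Every hyperplane through the others contains it, so these points are not shattered.

Let $x$ be uniform on $\mathbb F_q^d$. For $(a,k)\in\mathbb F_q^{d-1}\times\mathbb F_q$, put
\[
\phi_{a,k}(x)=\mathbf 1[x_d=a\cdot x'+k]-1/q .
\]
Functions with different $a$ are uncorrelated. For fixed $a$, the covariance matrix is $q^{-1}\mathrm{Id}-q^{-2}\mathbf 1\mathbf 1^\top$. This gives (i). Each of these hyperplanes has mass $1/q$, and each point lies on $K/q$ of them, which gives (ii). The classifier of a hyperplane has correlation $2(1-1/q)/q\ge1/q$ with its own function, which gives (iii). The family is clearly one-sided.

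(b) We first work with continuous inputs. Let $x$ be uniform on $[0,1]^{d-1}\times[0,T]$, where $T=2dq$. For $(a,k)\in\{0,\dots,q-1\}^{d-1}\times\{0,\dots,q-1\}$, put
\[
\chi=2^{-d}\sum_{i=0}^d(-1)^i\binom di\mathbf 1_{[i,i+1)},\qquad \phi_{a,k}(x)=\chi(x_d-a\cdot x'-k).
\]
For every $x'$, the support of $\phi_{a,k}(x',\cdot)$ lies in $[0,T]$. So $\E\phi_{a,k}=0$ and $\E|\phi_{a,k}|=1/T$. Also $\sum_k|\phi_{a,k}|\le1$, which completes (ii). The halfspace that is positive on $\{x_d<a\cdot x'+k+1\}$ has correlation $2^{1-d}/T$ with $\phi_{a,k}$, which gives (iii).

For (i), put $P_a(\omega)=\sum_kv_{a,k}e^{-2\pi\mathrm i\omega k}$. Plancherel's theorem in $x_d$ gives
\[
T\,\E\Big(\sum v_{a,k}\phi_{a,k}\Big)^2=\int_{\mathbb R}|\hat\chi(\omega)|^2\int_{[0,1]^{d-1}}\Big|\sum_aP_a(\omega)e^{-2\pi\mathrm i\omega\,a\cdot x'}\Big|^2dx'\,d\omega .
\]
In each coordinate, cover $[0,1]$ by $\lceil|\omega|\rceil$ periods of length $1/|\omega|$. By orthogonality, the inner integral is at most $(1+1/|\omega|)^{d-1}\sum_a|P_a(\omega)|^2$. Furthermore,
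\[
|\hat\chi(\omega)|=|\sin\pi\omega|^d\,|\hat{\mathbf 1}_{[0,1)}(\omega)|
\qquad\text{and}\qquad
|\sin\pi\omega|\,(1+1/|\omega|)\le1+\pi .
\]
So the double integral is at most
\[
(1+\pi)^{d-1}\sum_a\int_{\mathbb R}|\hat{\mathbf 1}_{[0,1)}|^2|P_a|^2\,d\omega=(1+\pi)^{d-1}\|v\|_2^2 .
\]

Finally, divide the box into $G^d$ congruent cells and replace $x$ by the centre of its cell. The centres are an affine image of $\{1,\dots,G\}^d$. Replace each $\phi_{a,k}$ by its cell averages. Averaging preserves the mean, the range, (i) and (ii). Rounding moves $x_d-a\cdot x'$ by at most $3dq/G$, so it changes the value of the above halfspace with probability at most $3/G$. For $G\ge Cq$, the correlation in (iii) is therefore still at least $2^{-d}/T$.
\end{proof}

\paragraph{The trade-off.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Put $\alpha=L^{C'}\Psi(n,S)$ for a large constant $C'$. If $\alpha>2^{-d-1}$, the claim follows from $\mathcal E_\cH\le1$. Otherwise, take regimes of diameter $\varepsilon=\alpha/L$ from a minimal $\varepsilon/2$-cover of $\mathcal U$. Then $N=\Theta((L/\alpha)^p)$, and $1/\alpha\le CN$ because $p\ge1$. Put $m=\lfloor n/(16N)\rfloor$ and $\delta=1/16$.

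The four terms of $\Psi$ show that each of
\[
n\alpha^{p+2},\qquad S\alpha^p,\qquad nS\alpha^{2p+4d/(d+1)},\qquad S\,(n\alpha^{2p+2d})^{1/d}
\]
is at least $L^{C'}$. Since $Nm\le n$ and $\alpha\ge1/n$, the logarithmic factor in Theorem~\ref{thm:upper} is $O(L)$, independently of $C'$. For large $C'$, the first quantity gives the required lower bound on $m$. The other three show that \eqref{eq:upper} is at most $S$.

By stationarity of the labels, $\PP[E_{t,m}^c]$ is nonincreasing in $t$. Its sum over $t\ge0$ is at most $Nm$. Hence $\PP[E^c_{n,m}]\le Nm/(n+1)\le1/16$, and Theorem~\ref{thm:upper} gives $\mathcal E_\cH(n,S)\le C\alpha$.

(b) Let the domain be the disjoint union of the spaces $\mathbb F_q^d$ over primes $q\le C_1n$, for a large constant $C_1$. Take the classifiers of Lemma~\ref{lem:fam}(a), each extended by $-1$ outside its own space. A shattered set lies in a single space, so the VC dimension is at most $d$. Also $b=O(\log n)$.

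Suppose that a learner with $S$ bits achieves accuracy $\alpha$. Since $\Psi\le4$, we may assume $\alpha\le L^{-C'}$ for a large constant $C'$. Choose $N=\Theta(\alpha^{-p})$ contexts at mutual distance at least $4C_0^2\alpha$, identify them with $[N]$, and put $m=n/N$. By property (ii), every conditional risk in a planted process is within $\eta C_0/(2q)=2C_0^2\alpha$ of $1/2$. Steps with equal contexts have equal risks. So the planted processes of every order obey Assumption~\ref{ass}, and Theorem~\ref{thm:lower} applies to the learner.

First take $q$ to be the smallest prime that is at least $q_0$. This gives
\begin{equation}\label{eq:easy}
S\ge\alpha^{-p}/C,\qquad n\ge\alpha^{-p-2}/C .
\end{equation}
Consequently $1/\alpha\le C_1n$ if $C_1$ is large. For all $q\le1/\alpha$, the logarithmic factor in Theorem~\ref{thm:lower} is then $O(L)$.

By Bertrand's postulate, every $Q\in[1,1/\alpha]$ is within a factor $L^C$ of a prime for which \eqref{eq:lower} applies. So both versions of \eqref{eq:lower} hold with any such $Q$ in place of $q$. The choice $Q=\alpha^{-2/(d+1)}$ gives
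\begin{equation}\label{eq:third}
S\ge L^{-C}\,\frac Nm\,\alpha^{-\frac{4d}{d+1}} .
\end{equation}
We also have
\begin{equation}\label{eq:fourth}
S\ge L^{-C}\Big(\frac Nm\Big)^{1/d}\alpha^{-2}.
\end{equation}
To see this, let $Q=(m/N)^{1/d}$. If $Q\in[1,1/\alpha]$, use the one-sided version of \eqref{eq:lower}. If $Q<1$, then \eqref{eq:third} is stronger. If $Q>1/\alpha$, the right side of \eqref{eq:fourth} is below $L^{-C}/\alpha$, and \eqref{eq:easy} suffices.

Since $N/m=\Theta(\alpha^{-2p}/n)$, the inequalities \eqref{eq:easy}, \eqref{eq:third} and \eqref{eq:fourth} say that $\alpha$ is at least $L^{-C}$ times each term of $\Psi$.

(c) The proofs of \eqref{eq:easy} and \eqref{eq:third} do not use one-sidedness. By Lemma~\ref{lem:fam}(b), they apply to halfspaces. Now let $p\ge2$, and let $\gamma\le1$ be the larger of the second and third terms of $\Psi$. Then
\[
nS^d=(nS)\,S^{d-1}\ge\gamma^{-2p-\frac{4d}{d+1}-p(d-1)}\ge\gamma^{-2p-2d},
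\]
so the fourth term is at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $S=n^{x/(p+2)}$. The second, third and fourth terms of $\Psi$ are at most the first exactly when, respectively,
\[
x\ge p,\qquad x\ge p+2-\frac4{d+1},\qquad x\ge2+\frac{p-2}d .
\]
The middle condition implies the other two, because $\frac4{d+1}\le2$ and $p-\frac{p-2}d\ge\frac{d+1}d\ge\frac4{d+1}$. Sufficiency now follows from Theorem~\ref{thm:main}(a), and necessity from Theorem~\ref{thm:main}(c).
\end{proof}

\end{document}
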